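# CLUSTERING ON MILDLY SKEWED COST DISTRIBUTIONS: A SHARP DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study continuous Euclidean $(k,z)$-clustering when the $i$-th most expensive optimal cluster has cost proportional to $i^{-p}$. For $p>1$ a few clusters carry almost all of the cost, and an approximation scheme is known. For $p<1$ the expensive clusters carry a vanishing share of the cost, so skewness appears to be useless. We show that its value depends on the dimension. For $k$-median and $k$-means on $n$ points in $\mathbb R^d$, we give a deterministic polynomial-time algorithm with approximation ratio
$$1+\mathcal O\Big(\big(d\log n/k^{p}\big)^{1-p}\Big).$$
Unless P = NP, the error term is optimal up to a constant factor. Thus the ratio tends to 1 when $d\log n=o(k^p)$, and the problem is APX-hard when $d\log n=\Theta(k^p)$. The same threshold holds for every positive integer $z$.

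## 1 INTRODUCTION

Center-based clustering summarizes a data set $X\subset\mathbb R^d$ by $k$ representatives. The continuous $(k,z)$-clustering problem asks for a set $\mathcal C\subset\mathbb R^d$ of $k$ centers minimizing $\sum_{x\in X}\mathrm{dist}(x,\mathcal C)^z$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

Euclidean $k$-means is APX-hard (Awasthi et al., 2015). The known approximation schemes take time exponential in $k$ (Feldman et al., 2007) or doubly exponential in $d$ (Cohen-Addad et al., 2021). When both are large, near-optimal clustering requires structure in the data.

*Clustering on Skewed Cost Distributions* (Anonymous) finds such structure in the costs of the optimal clusters. If $s$ clusters carry a $1-\varepsilon^{z+1}$ fraction of the cost, one can guess their centers and approximate the rest crudely, in time exponential in $s+1/\varepsilon$. Its main example is a Zipfian cost distribution with exponent $p>1$, for which $s$ does not depend on $k$.

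For $p<1$, even half of the cost requires $s=\Omega(k)$ clusters. This raises a question: *can skewness help when the expensive clusters are a negligible part of the cost?* It can, because a cluster that the optimum leaves expensive forces all much cheaper clusters to be well separated. Appendix A discusses related work.

### 1.1 OUR CONTRIBUTIONS

Let $b_1\ge\dots\ge b_k$ be the cluster costs of an optimal solution, and let OPT be their sum. Define
$$K=\Big\lceil d\log n\cdot\frac{\mathrm{OPT}}{b_1}\Big\rceil,\qquad \delta=\frac{b_1+\dots+b_{\min(K,k)}}{\mathrm{OPT}},\qquad \alpha=\frac1{\max(1,z-1)}.$$
Note that $\alpha=1$ for $k$-median and $k$-means. Our algorithm MILDSKEW is given only $X$ and $k$, and it has a guarantee on every data set.

**Theorem 1.1.** *MILDSKEW is deterministic, runs in polynomial time, and returns a $(1+\mathcal O(\delta^{\alpha}))$-approximation for continuous $(k,z)$-clustering.*

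The guarantee improves as the share of the top $K$ clusters *decreases*. Suppose, for example, that all clusters have equal cost except one that is $R\le k$ times more expensive. Then $\delta=\mathcal O(R/k+d\log n/R)$. If $d\log n\ll R\ll k$, this one cluster has a vanishing share of the cost, yet it makes the whole instance easy to approximate.

For Zipfian data, put $\rho=d\log n/k^p$.

**Theorem 1.2.** *On Zipfian data sets with exponent $p\in(0,1)$, MILDSKEW returns a $\big(1+\mathcal O(\rho^{\min(1-p,\alpha)})\big)$-approximation.*

**Theorem 1.3.** *Fix $z$, $p\in(0,1)$ and $a\in[0,p)$. There are constants $c,\gamma>0$ such that it is NP-hard to approximate continuous $(k,z)$-clustering within $1+c\rho^{1-p}$ on Zipfian data sets with exponent $p$, constant $\gamma$, and $\rho=\Theta(k^{-a})$.*

The two bounds match whenever $(1-p)(z-1)\le1$, which covers $k$-median and $k$-means for all $p\in(0,1)$. In the remaining cases they locate the threshold $d\log n\asymp k^p$, but we do not determine the exponent of $\rho$.

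The main ideas are as follows.

**Separation from one expensive cluster.** An additional center can always save an $\Omega(1/(d\log n))$ fraction of a cluster's cost. The optimum did not spend a second center on its most expensive cluster. Hence each of its other centers is worth at least $\lambda=\Omega(b_1/(d\log n))$, and a cluster of cost much less than $\lambda$ lies far from all other centers.

**Construction for potential center set.** Separation lets us locate every cheap cluster accurately. We obtain only $k+\mathcal O(K)$ potential centers, of which some $k$ form a near-optimal solution.

**Reweighted local search.** It remains to discard $m=\mathcal O(K)$ centers. Enumeration is too slow, since $K\approx\rho k$. The usual analysis of $t$-swap local search loses an additive $\mathrm{OPT}/t$, which is too much. We run single-swap local search repeatedly, each time raising the price of heavily loaded centers. A bad local optimum must place load on centers that should be discarded, so every bad round moves the prices toward the correct ones.

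**Hardness.** We hide a vertex cover instance in $\Theta(K)$ clusters. Multi-scale point sets that barely benefit from additional centers supply the Zipfian profile.

All proofs appear in the appendices.

## 2 PRELIMINARIES

Throughout, $z$ is a fixed positive integer and logarithms have base 2. Hidden constants depend only on $z$ and, where they occur, on $p,\gamma,a$. The input is a multiset $X\subset[\Delta]^d$ of $n$ points, counted with multiplicity. Polynomial time means $\mathrm{poly}(n,d,\log\Delta)$ operations on real numbers. We assume that $X$ has more than $k$ distinct points. Then every solution costs at least $2^{-z}$, and optimal clusters are nonempty.

Write $\mathrm{Cost}(Y,\mathcal C)=\sum_{x\in Y}\mathrm{dist}(x,\mathcal C)^z$, and let $B(s,r)$ be a closed ball. Fix optimal centers $c_1,\dots,c_k$ with clusters $X_j$, sizes $n_j$ and costs $b_1\ge\dots\ge b_k$. Let $H_m$ be the total cost of the $\min(m,k)$ most expensive clusters. Then $H_{\mathcal O(K)}=\mathcal O(H_K)$ and $H_K=\delta\,\mathrm{OPT}\ge\mathrm{OPT}/k$.

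**Definition 2.1** (Zipfian data set). *A data set is Zipfian with exponent $p>0$ and constant $\gamma$ if some optimal solution satisfies $\gamma^{-1}\le i^pb_i/b_1\le\gamma$ for all $i\in[k]$.*

We use the generalized triangle inequality in the form
$$(u+v)^z\le\tfrac{10}9u^z+\mathcal O(v^z)\qquad(u,v\ge0).\tag{1}$$

## 3 CONSTRUCTION FOR A SMALL POTENTIAL CENTER SET

### 3.1 SEPARATION FROM ONE EXPENSIVE CLUSTER

The dimension enters the approximation ratio only through the following lemma.

**Lemma 3.1.** *For every multiset $Y\subset\mathbb R^d$ of at most $n$ points and every $c\in\mathbb R^d$, there is $y\in\mathbb R^d$ with*
$$\mathrm{Cost}(Y,c)-\mathrm{Cost}(Y,\{c,y\})=\Omega\big(\mathrm{Cost}(Y,c)/(d\log n)\big).$$

**Lemma 3.2.** *There is $\lambda^*=\Theta(b_1/(d\log n))$, with $\lambda^*\le b_1$, such that $\mathrm{Cost}(X_j,c_i)\ge b_j+\lambda^*$ for all $j\ne1$ and $i\ne j$.*

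### 3.2 POTENTIAL CENTER SET CONSTRUCTION

We first add centers until every optimal center has one nearby. We then recompute each center from a ball around it. For a cheap cluster, this ball contains most of the cluster and nothing else. Let $\eta=200^{-z}$.

---
**Algorithm 1** TRIMMEDCENTERS$(X,k,\lambda)$

**Require:** Data set $X$, number of clusters $k$, parameter $\lambda>0$
**Ensure:** A potential center set $T$

1. $S\leftarrow$ $k$ data points forming an $\mathcal O(1)$-approximation (Gupta & Tangwongsan, 2008).
2. **while** adding some $x\in X$ to $S$ saves at least $\eta\lambda$, add it.
3. **for** $s\in S$, let $r_s$ be the least $r$ with $|X\cap B(s,r)|\cdot(10r)^z\ge\lambda$.
4. **for** $s\in S$, find $t_s\in B(s,r_s)$ minimizing $\mathrm{Cost}(X\cap B(s,r_s),t_s)$ within a factor $1+1/k$.
5. **return** $T=(t_s)_{s\in S}$, treating coinciding points as different centers.

---

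**Lemma 3.3.** *Suppose $\lambda^*/2<\lambda\le\lambda^*$. Then $|T|=k+\mathcal O(K)$. Moreover, there is a map $j\mapsto t(j)\in T$, injective outside a set of $\mathcal O(K)$ indices, such that $b_j'=\mathrm{Cost}(X_j,t(j))$ satisfies*
$$b_j'=\mathcal O(b_j)\qquad\text{and}\qquad b_j'\le b_j+\mathcal O\big(1/k+(b_j/\lambda)^{\alpha}\big)\,b_j.$$

## 4 REWEIGHTED LOCAL SEARCH ALGORITHM

Let $|T|=k+m$. Define the set of prices and the priced cost by
$$\mathcal D=\{\theta\in[0,2]^T:\|\theta\|_1\le2m\},\qquad F_\theta(\mathcal P)=\sum_{x\in X}\min_{t\in\mathcal P}(1+\theta_t)\,\mathrm{dist}(x,t)^z.$$
Let $\pi(x)$ attain this minimum. The *load* of $t\in T$ is $\ell_t=\sum_{x:\pi(x)=t}\mathrm{dist}(x,t)^z$.

---
**Algorithm 2** REWEIGHTEDLOCALSEARCH$(X,T,k)$

**Require:** Data set $X$, potential center set $T$ of size $k+m$
**Ensure:** A set of $k$ centers from $T$

1. $\theta\leftarrow0$, and $\mathcal P\leftarrow$ any $k$ centers of $T$.
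2. **repeat** $4mk^2+1$ times:
   - **while** a single swap lowers $F_\theta(\mathcal P)$ by more than $F_\theta(\mathcal P)/(6k^2)$, perform it;
   - record $\mathcal P$ and compute its loads $\ell$;
   - $\theta\leftarrow$ the Euclidean projection of $\theta+\ell/(k\|\ell\|_1)$ onto $\mathcal D$.
3. **return** the recorded set with the least $\mathrm{Cost}(X,\mathcal P)$.

---

The algorithm loses a constant factor on only $m$ clusters. The proof of this guarantee is valid in any metric space.

**Lemma 4.1.** *Let $o:X\to T$ be any assignment using at most $k$ centers. Let $V$ be its cost, and let $H$ be the total cost of its $m$ most expensive clusters. Then REWEIGHTEDLOCALSEARCH returns a solution of cost at most $V+\mathcal O(H)$.*

## 5 APPROXIMATION FOR MILDLY SKEWED SET

Since $2^{-z}/k\le b_1\le n(\sqrt d\,\Delta)^z$, we can guess $\lambda^*$ within a factor of two.

---
**Algorithm 3** MILDSKEW$(X,k)$

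**Require:** Data set $X$, number of clusters $k$
**Ensure:** A set of $k$ centers

1. **for** each of the $\mathcal O(\log(nd\Delta))$ powers of two $\lambda$ that could lie in $(\lambda^*/2,\lambda^*]$:
   - $T\leftarrow$ TRIMMEDCENTERS$(X,k,\lambda)$;
   - $\mathcal P_\lambda\leftarrow$ REWEIGHTEDLOCALSEARCH$(X,T,k)$.
2. **return** the cheapest $\mathcal P_\lambda$.

---

Theorems 1.1 and 1.2 both follow from the next bound.

**Theorem 5.1.** *MILDSKEW runs in polynomial time and returns a solution of cost at most*
$$\mathrm{OPT}+\mathcal O\Big(H_K+\sum_{j>K}b_j\,(b_j/\lambda^*)^{\alpha}\Big).$$

## 6 HARDNESS FOR MILDLY SKEWED SET

The reduction needs expensive clusters that the optimum does not split. The following sets show that Lemma 3.1 is tight.

**Definition 6.1** (Blob). *The standard blob consists of the points $\pm2^te_i$, for $t\in[L]$ and $i\in[d]$, with weights $2^{-tz}$. A blob is obtained from it by scaling the weights, dilating and translating. Its anchor is its center of symmetry, and its cost is measured from the anchor.*

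**Lemma 6.2.** *Serving a blob of cost $\beta$ costs at least $\beta$ with one center, and at least $\beta-2zt\beta/(dL)$ with $t$ centers.*

Each vertex of a cubic graph becomes a small group of points that is worth about $\lambda^*$ to open. An unopened group is shared among many surrounding blobs, so it creates no expensive cluster. All groups are worth the same amount, and light points representing the edges decide which ones to open. Appendix E gives the construction and proves Theorem 1.3.

## A RELATED WORK

**General approximation algorithms.** Recent polynomial-time algorithms improve the constant factors for $k$-means (Anand et al., 2026) and metric $k$-median (OpenAI, 2026). Their guarantees are bounded away from 1. The low-dimensional schemes (Cohen-Addad et al., 2021; 2026) are polynomial only up to $d=\mathcal O(\log\log n)$. Theorem 1.2 allows $d$ to be polynomial in $k$.

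**Stable instances.** The closest results are the approximation schemes of Awasthi et al. (2010) and Cohen-Addad & Schwiegelshohn (2017). The conclusion of Lemma 3.2 is essentially the weak deletion stability of the former, with relative margin $\Theta(1/K)$, and we borrow their division into cheap and expensive clusters. Even given Lemma 3.2, these schemes take time exponential in $K$, which is at least $k^{\Omega(1)}$ for $p<1$. Our running time is polynomial for every $K$.

**Borrowed techniques.** Comparing the insertion of one center with the deletion of another is familiar in quantization theory (Graf et al., 2012). Algorithm 1 adapts the ball-$k$-means step of Ostrovsky et al. (2006), with radii in the style of Mettu & Plaxton (2003). The swap analysis builds on Arya et al. (2001) and Gupta & Tangwongsan (2008). The price update is projected gradient ascent (Zinkevich, 2003). Representing an edge by the sum of its endpoint vectors follows Awasthi et al. (2015).

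## B SEPARATION AND POTENTIAL CENTER SET

### B.1 SEPARATION

*Proof of Lemma 3.1.* Take $c=0$ and write $b=\mathrm{Cost}(Y,0)$. Points with $\|x\|^z<b/(2n)$ contribute at most $b/2$, and every point has $\|x\|^z\le b$. Hence some shell $r\le\|x\|<2r$ contributes $\Omega(b/\log n)$.

Let $\sigma\in\{\pm1\}^d$ be uniform and put $y=r\sigma/(4d)$. We have $\mathbb E\langle x,\sigma\rangle^2=\|x\|^2$ and $\mathbb E\langle x,\sigma\rangle^4\le3\|x\|^4$. By the Paley–Zygmund inequality and symmetry, $\langle x,\sigma\rangle\ge\|x\|/2$ with probability at least $3/32$. For $x$ in the shell, this event gives
$$\|x-y\|^2\le\|x\|^2-\frac{r\|x\|}{4d}+\frac{r^2}{16d}\le\Big(1-\frac3{32d}\Big)\|x\|^2.$$
Then $x$ saves at least a $3/(64d)$ fraction of its cost. The expected total saving is therefore $\Omega(b/(d\log n))$. ∎

*Proof of Lemma 3.2.* Apply Lemma 3.1 to $X_1$ and $c_1$, and let $\lambda^*$ be the saving it guarantees. Replace $c_j$ by $y$, serve $X_j$ by $c_i$, and serve $X_1$ by $\{c_1,y\}$. The cost changes by at most $\mathrm{Cost}(X_j,c_i)-b_j-\lambda^*$. By optimality, this quantity is nonnegative. ∎

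### B.2 TRIMMED CENTERS

*Proof of Lemma 3.3.* Step 2 adds $\mathcal O(\mathrm{OPT}/\lambda)=\mathcal O(K)$ centers, which gives the size bound.

Fix $j$. The point of $X_j$ nearest to $c_j$ serves $X_j$ at cost at most $2^zb_j$. So after Step 2 we have $\mathrm{Cost}(X_j,S)\le2^zb_j+\eta\lambda$. Let $s\in S$ be nearest to $c_j$, and set $t(j)=t_s$. Since $\|s-c_j\|\le\|x-c_j\|+\mathrm{dist}(x,S)$ for every $x$, Minkowski's inequality gives
$$\|s-c_j\|\le4\big(\max(b_j,\eta\lambda)/n_j\big)^{1/z}.\tag{2}$$
Put $\bar r=(b_j/n_j)^{1/z}$ and $R=(\lambda/n_j)^{1/z}$. At least half of $X_j$ lies within $2\bar r$ of $c_j$.

**Expensive clusters.** Suppose $b_j>\eta\lambda$. There are $\mathcal O(K)$ such indices. By (2), half of $X_j$ lies within $6\bar r$ of $s$. Hence $r_s\le\max(6\bar r,R/5)=\mathcal O(\bar r)$, so $\|t_s-c_j\|=\mathcal O(\bar r)$ and $b_j'=\mathcal O(b_j)$. This implies both claimed bounds, because $b_j/\lambda>\eta$.

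**Cheap clusters.** Suppose $b_j\le\eta\lambda$. Then $j\ne1$, $\bar r\le R/200$, and $\|s-c_j\|\le R/50$. Lemma 3.2 and Minkowski's inequality give
$$\|c_i-c_j\|\ge R-\bar r\ge0.99R\qquad(i\ne j).$$
Consequently, different cheap clusters select different $s$. Also, every data point within $0.4R$ of $c_j$ belongs to $X_j$.

For $r\le R/5$, the ball $B(s,r)$ therefore contains at most $n_j$ data points. For $r\ge R/10$, it contains at least $n_j/2$. Hence $R/10\le r_s\le R/5$. The set $I=X\cap B(s,r_s)$ satisfies $I\subseteq X_j$ and $|I|\ge n_j/2$. Every point of $X_j\setminus I$ is at distance at least $R/13$ from $c_j$.

Let $u=\|t_s-c_j\|/R$, so that $u\le1$. Since $c_j\in B(s,r_s)$, Step 4 gives $\mathrm{Cost}(I,t_s)\le(1+1/k)\mathrm{Cost}(I,c_j)$. On $X_j\setminus I$, distances grow by a factor of at most $1+13u$. Thus
$$b_j'-b_j\le\mathcal O(1/k+u)\,b_j.\tag{3}$$
In particular $b_j'=\mathcal O(b_j)$. It remains to bound $u$.

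If $z=1$, then $|I|\,uR\le\mathrm{Cost}(I,c_j)+\mathrm{Cost}(I,t_s)\le3b_j$. This gives $u\le6b_j/\lambda$.

If $z\ge2$, we use Clarkson's inequality
$$\Big\|\frac{v+w}2\Big\|^z+\Big\|\frac{v-w}2\Big\|^z\le\frac{\|v\|^z+\|w\|^z}2$$
with $v=x-c_j$ and $w=x-t_s$, and sum over $x\in X_j$. The midpoint of $c_j$ and $t_s$ costs at least $b_j$, since $c_j$ is optimal for $X_j$. We obtain $b_j'-b_j\ge2\lambda(u/2)^z$. By (3), either $u\le1/k$ or $u^{z-1}=\mathcal O(b_j/\lambda)$.

In all cases $u=\mathcal O(1/k+(b_j/\lambda)^\alpha)$, and (3) completes the proof. ∎

## C REWEIGHTED LOCAL SEARCH

Lemma 4.1 is trivial for $m=0$, so assume $m\ge1$. Then $V/k\le H\le V$. Extend the image of $o$ to a set $\mathcal C\subseteq T$ of exactly $k$ centers. Let $\theta^*\in\mathcal D$ equal 2 on $T\setminus\mathcal C$ and 0 on $\mathcal C$. We first analyze one round.

**Lemma C.1.** *In every round, $\|\ell\|_1=\mathcal O(V)$ and $\|\ell\|_1\le V+\mathcal O(H)+\langle\theta^*-\theta,\ell\rangle$.*

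*Proof.* Put $\mathcal M=\mathcal C\setminus\mathcal P$ and $\mathcal J=\mathcal P\setminus\mathcal C$, so that $|\mathcal M|=|\mathcal J|\le m$. Let $A_x$ and $O_x$ be the priced costs of serving $x$ by $\pi(x)$ and by $o(x)$. Write
$$F=\sum_xA_x,\qquad F_{\mathcal J}=\sum_{x:\pi(x)\in\mathcal J}A_x.$$
Since $\theta\in\mathcal D$, we have $\sum_xO_x\le V+2H$.

Each function $x\mapsto(1+\theta_t)^{1/z}\mathrm{dist}(x,t)$ is 3-Lipschitz, and hence so is their minimum $A_x^{1/z}$. By (1), all $x,y\in X$ satisfy
$$A_x\le\tfrac{10}9A_y+\mathcal O(\mathrm{dist}(x,y)^z),\tag{4}$$
$$(1+\theta_{\pi(y)})\,\mathrm{dist}(x,\pi(y))^z\le\big(A_x^{1/z}+6\,\mathrm{dist}(x,y)\big)^z\le\tfrac{10}9A_x+\mathcal O(\mathrm{dist}(x,y)^z).\tag{5}$$

**Choosing the swaps.** For $c\in\mathcal M$, let $N(c)=o^{-1}(c)$ and $A(c)=\sum_{x\in N(c)}A_x$. If $N(c)$ is nonempty, choose $y_c\in N(c)$ uniformly at random, and say that $\pi(y_c)$ *captures* $c$. The quantity
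$$Z=\sum_{c\in\mathcal M}\sum_{x\in N(c)}\mathrm{dist}(x,y_c)^z$$
has expectation at most $2^zH$.

Pair centers of $\mathcal M$ with centers of $\mathcal J$ as follows.

- If $t\in\mathcal J$ captures exactly one center, pair it with that center.
- If $t\in\mathcal J$ captures two or more, leave $t$ unpaired. Among the centers it captures, *skip* the one with the least $A(c)$.
- The centers of $\mathcal M$ that are neither paired nor skipped are as numerous as the centers of $\mathcal J$ that capture nothing. Pair these arbitrarily.

**Bounding one swap.** For a pair $(c,t)$, open $c$, close $t$, and send $N(c)$ to $c$. Consider any other point $x$ with $\pi(x)=t$.

- If $o(x)\in\mathcal P$, send $x$ to $o(x)$. This center remains open because $t\notin\mathcal C$. The change is $O_x-A_x$.
- Otherwise $o(x)\in\mathcal M\setminus\{c\}$, and we send $x$ to $\pi(y_{o(x)})$. This center remains open because $t$ captures no center other than $c$. By (5), the change is at most $\frac19A_x+\mathcal O(\mathrm{dist}(x,y_{o(x)})^z)$.

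**Summing.** There are at most $k$ swaps, each saves at most $F/(6k^2)$, and no center occurs in two of them. Moreover $O_x-A_x\ge0$ whenever $o(x)\in\mathcal P$, so we may include this term for all such $x$. Therefore
$$-\frac F{6k}\le\sum_{x:\ o(x)\text{ not skipped}}(O_x-A_x)+\tfrac19F_{\mathcal J}+\mathcal O(Z).\tag{6}$$
By the choice of the skipped centers and by (4),
$$\sum_{c\text{ skipped}}A(c)\le\tfrac12\sum_{c:\,\pi(y_c)\in\mathcal J}A(c)\le\tfrac59\sum_{c:\,\pi(y_c)\in\mathcal J}|N(c)|\,A_{y_c}+\mathcal O(Z).$$
The last sum has expectation at most $F_{\mathcal J}$. Combining with (6) and taking expectations,
$$\Big(1-\frac1{6k}\Big)F\le V+\mathcal O(H)+\tfrac23F_{\mathcal J}.$$
As $F_{\mathcal J}\le F$, this gives $F=\mathcal O(V)$, and hence $F/k=\mathcal O(H)$. Finally, $F=\|\ell\|_1+\langle\theta,\ell\rangle$ and $\frac23F_{\mathcal J}\le2\sum_{t\notin\mathcal C}\ell_t=\langle\theta^*,\ell\rangle$. Both claims follow. ∎

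*Proof of Lemma 4.1.* Put $g=\ell/\|\ell\|_1$, so that $\|g\|_2\le1$. Projection onto $\mathcal D$ does not increase the distance to $\theta^*$. In any round with $\langle\theta^*-\theta,g\rangle>1/k$, the quantity $\|\theta-\theta^*\|_2^2$ therefore drops by at least $2/k^2-1/k^2=1/k^2$.

Its initial value is $4m$, so some round has $\langle\theta^*-\theta,\ell\rangle\le\|\ell\|_1/k=\mathcal O(H)$. In that round, Lemma C.1 gives $\mathrm{Cost}(X,\mathcal P)\le\|\ell\|_1\le V+\mathcal O(H)$. ∎

## D APPROXIMATION FOR MILDLY SKEWED SET

*Proof of Theorem 5.1.* Consider the run with $\lambda^*/2<\lambda\le\lambda^*$, and assign $X_j$ to $t(j)$. Use the first bound of Lemma 3.3 for $j\le K$ and the second for $j>K$. Since $\mathrm{OPT}/k\le H_K$, the cost $V$ of this assignment obeys the bound in the theorem.

Any $m=\mathcal O(K)$ centers receive only $\mathcal O(K)$ of the sets $X_j$. Hence $H=\mathcal O(H_K)$, and Lemma 4.1 gives the claimed cost.

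For the running time, every run has $|T|\le n$. Step 4 of Algorithm 1 is a convex minimization whose value is either zero or at least $2^{-z}$, so the ellipsoid method applies. Priced costs lie between $2^{-z}$ and $\mathrm{poly}(n,d,\Delta)$. Thus each round makes $\mathcal O(k^2\log(nd\Delta))$ swaps. ∎

*Proof of Theorem 1.1.* For $j>K$ we have
$$b_j\le H_K/K\le\delta b_1/(d\log n)=\mathcal O(\delta\lambda^*).$$
Theorem 5.1 then gives excess cost $\mathcal O(\delta+\delta^\alpha)\mathrm{OPT}=\mathcal O(\delta^\alpha)\mathrm{OPT}$. ∎

*Proof of Theorem 1.2.* The ratio is always $\mathcal O(1)$ by Theorem 1.1, so assume $\rho\le1$. We have $\mathrm{OPT}=\Theta(b_1k^{1-p})$ and $K=\Theta(\rho k)$. Hence $H_K=\mathcal O(\rho^{1-p})\mathrm{OPT}$.

Let $\nu=\min(1-p,\alpha)$. For $j>K$ we have $b_j/\lambda^*=\mathcal O(1)$, so we may lower the exponent $\alpha$ to $\nu$. Since $p(1+\nu)\le p(2-p)<1$,
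$$\sum_{j>K}b_j(b_j/\lambda^*)^\alpha=\mathcal O\Big(b_1(d\log n)^\nu\sum_{j\le k}j^{-p(1+\nu)}\Big)=\mathcal O(\rho^\nu)\,\mathrm{OPT}.\qquad∎$$

## E HARDNESS FOR MILDLY SKEWED SET

### E.1 BLOBS

*Proof of Lemma 6.2.* The first claim follows from symmetry and convexity. For the second, it suffices to show that any center $y\ne0$ saves at most $4z$ on the standard blob, whose cost is $2dL$.

A point $\pm re_i$ prefers $y$ to the origin only if its sign agrees with that of $y_i$ and $r>\|y\|^2/(2|y_i|)$. Its distance to $y$ is at least $r-|y_i|$, so its weighted saving is at most $z|y_i|/r$. Summing over the admissible powers of two $r$ gives at most $4zy_i^2/\|y\|^2$. Summing over $i$ gives $4z$. ∎

### E.2 THE REDUCTION

We use the gap version of vertex cover in cubic graphs (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). For some $\varepsilon_0>0$, given a cubic graph on $N$ vertices and $\kappa<N$, it is NP-hard to distinguish two cases:

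- **Yes:** there is a vertex cover of size $\kappa$.
- **No:** every vertex cover has size more than $\kappa+\varepsilon_0N$. Then any $\kappa$ vertices miss at least $\varepsilon_0N$ edges.

**Parameters.** Let $W$ be a large integer constant, and assume $N$ is large. Set
$$q=2\lceil N^{a/(1-a)}\rceil,\quad\Lambda=W\lceil q^{1-p}\rceil,\quad L=\lceil\log N\rceil,\quad d=\Big\lceil\frac{8zN^p}{\Lambda L}\Big\rceil,\quad k=2qN+\kappa.$$
Since $a<p$, we have $d=N^{\Omega(1)}$. Let $\tau$ be the power of two with $2^{-z}<\Lambda\tau^z\le1$.

Take a sufficiently large perfect square $d_0=\mathcal O(\log N)$. In the first $d_0$ coordinates, choose for each vertex $v$ a vector $u_v\in\{\pm d_0^{-1/2}\}^{d_0}$, with all pairwise inner products at most $0.01$ in absolute value. By Hoeffding's inequality, greedy search over the sign vectors succeeds in polynomial time. In the next $d_0$ coordinates, choose distinct vectors $f_1,\dots,f_q$ of the same form, as a set closed under negation.

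**Points.** Call $h_v=4u_v$ the *hub* of $v$. The data set contains:

1. for each edge $vw$, an *edge point* $h_v+h_w$ of weight 1;
2. for each vertex $v$ and $i\in[q]$, a *piece* $h_v+\tau f_i$ of weight $\Lambda/q$;
3. for each vertex $v$ and $i\in[q]$, a blob of cost $\beta_{qN}$ anchored at $h_v+(1+\tau)f_i$;
4. for each $i\in[qN]$, a *remote* blob of cost $\beta_i$ anchored at $100i\,e_1$.

All blobs have the standard weights multiplied by $\Gamma2^{Lz}$, for an integer $\Gamma$ fixed below. They are dilated by powers of two so that $2^{-z}(N/i)^p<\beta_i\le(N/i)^p$. By Lemma 6.2, any $t$ centers save at most $t\Lambda/4$ on a blob. Opening all anchors costs at most some $U=\mathcal O(Nq^{1-p})$ that does not depend on $\Gamma$.

Each piece is at distance exactly 1 from its own anchor. Its squared distance to any other anchor of the same hub is $1+\tau(1+\tau)\|f_i-f_j\|^2\ge1+4\tau/d_0$. We can therefore choose $\xi=1/\mathrm{poly}(N)$ so that:

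- anchors are more than $4\xi$ apart;
- each piece is more than $1+2\xi$ from every anchor but its own;
- perturbing the service distances of all pieces and edge points by $2\xi$, within $[0,5]$, changes their total cost by at most 1.

Choose $\Gamma=\mathrm{poly}(N)$ with $\Gamma(\xi/2)^z>U$. Then every blob has radius less than $\xi/2$.

Weights are multiples of $1/q$, and coordinates have a common denominator of polynomial size. Rescaling and translating thus gives a multiset in $[\Delta]^d$ with $n,\Delta=N^{\Theta(1)}$. We keep the original scale in the analysis. Note that
$$\rho=\Theta\Big(\frac{N^p}{\Lambda(qN)^p}\Big)=\Theta(1/q)=\Theta(k^{-a}).\tag{7}$$

### E.3 STRUCTURE OF OPTIMAL SOLUTIONS

**Lemma E.1.** *In every optimal solution, each blob is served by a single center within $\xi$ of its anchor. The other $\kappa$ centers lie within $\zeta=\mathcal O(W^{-1/z})$ of distinct hubs. Each of them serves all pieces of its hub and has cluster cost $\mathcal O(1)$.*

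*Proof.* Each anchor has a center within $\xi$, since otherwise its blob alone costs more than $U$. Designate one such center per anchor, and call the other $\kappa$ centers *free*. Then:

- each blob is served by centers within $2\xi$ of its anchor;
- each piece is within $1+\xi$ of its center;
- each edge point is within $4.2$ of its center.

Hubs are more than 5 apart, so a cluster contains pieces of at most one hub. Points of disjoint edges have squared distance at least 62. Three such points cannot lie in a ball of radius $4.2$, because $62/3>4.2^2$. The edges in a cluster are therefore covered by four vertices, so there are at most 12 of them.

Call a hub *idle* if no free center is within distance 2 of it. A free center is that close to at most one hub. Opening an idle hub saves at least $\Lambda-2$ on its pieces.

Suppose $t+1\ge2$ centers lie within $2\xi$ of one anchor. Replacing them by the anchor raises the cost by at most $(t+1)\Lambda/4+1$. Afterwards at least $t$ hubs are idle, and opening $t$ of them saves at least $t(\Lambda-2)$. This contradicts optimality. So each blob is served by its designated center alone.

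Now let $y$ be a free center with cluster cost $b$. Let $\phi\Lambda$ be the weight of the pieces it serves, where $0\le\phi\le1$. Sending its cluster to designated centers raises the cost by at most $\phi\Lambda+1+12\cdot5^z-b$. Since $\kappa<N$, we could then move $y$ to an idle hub. Optimality gives
$$b+(1-\phi)\Lambda\le3+12\cdot5^z.$$
Hence $b=\mathcal O(1)$, and $\phi>1/2$ for large $W$. So different free centers serve different hubs. Moreover, $y$ is within $(2b/\Lambda)^{1/z}+\tau=\mathcal O(W^{-1/z})$ of its hub. It is then the nearest center to every piece of that hub. ∎

*Proof of Theorem 1.3.* Fix an optimal solution, and call a hub *open* if it has a free center.

**The data set is Zipfian.** Each center is optimal for its own cluster, so a designated center's cluster costs no more than it would at the anchor. By Lemma E.1, the cluster costs fall into three groups.

- The remote blobs cost $\beta_1,\dots,\beta_{qN}$.
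- At most $5N/2$ clusters have a free center or contain an edge point. Each costs $\mathcal O(1)$. Each also costs at least $\min(\beta_{qN},\Lambda\tau^z)=\Omega(q^{-p})$, since blobs and the pieces of a hub are centrally symmetric.
- Every other cluster consists of one blob and at most one piece. It costs between $\beta_{qN}$ and $\beta_{qN}+\Lambda/q$, which is $\Theta(q^{-p})$.

Thus $b_i\ge\beta_i$ for $i\le qN$, and $b_i=\Omega(q^{-p})$ for all $i$. Conversely, let $C$ be a large constant and let $i\le qN$. Fewer than $i$ clusters of the first group exceed $C(N/i)^p$, and none of the third group does. Clusters of the second group can do so only if $i\ge N$. So fewer than $4i$ clusters exceed $C(N/i)^p$, and none exceeds $CN^p$. Since $k\le3qN$, we conclude that $b_i=\Theta((N/i)^p)$ for all $i\le k$.

**The gap.** Let $G$ be the total cost of all blobs plus $(N-\kappa)\Lambda+\kappa\Lambda\tau^z$. In the Yes case, open all anchors and the hubs of a vertex cover. This gives
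$$\mathrm{OPT}\le G+\tfrac{3N}2\,4^z.$$

In the No case, blobs and pieces cost at least $G-1$. Every edge point is at distance at least $4-\zeta$ from its center. An edge point with no open endpoint is at distance at least $\sqrt{17}-\xi>4.1$, and there are at least $\varepsilon_0N$ of these. Hence
$$\mathrm{OPT}\ge G-1+\tfrac{3N}2(4-\zeta)^z+\varepsilon_0N\,(4.1^z-4^z).$$

For large $W$ the two bounds differ by $\Omega(N)$, and both are $\mathcal O(Nq^{1-p})$. By (7), their ratio is $1+\Omega(q^{p-1})=1+\Omega(\rho^{1-p})$. ∎
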